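# Staircase learning curves for noisy regression and classification with wide two-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the function that a two-layer network with trainable hidden units learns, under the quadratic cost, from a committee teacher with $K\to\infty$ orthonormal hidden units and Gaussian inputs. Let $u$ and $z$ be the linear and the nonlinear part of the teacher's output, and let $a>0$ be non-integer. The best student of width $K^a$ converges to the projection of the target onto polynomials of degree $\lfloor a\rfloor$ in $z$ whose coefficients are arbitrary functions of $u$. No choice of activation functions or weights gives a smaller prediction error. If the input dimension $N$ is polynomial in $K$, the same function is learned from $NK^a$ examples by the global minimizer of unlimited width, with weight decay tuned for prediction. If also $N\ge K^{3a}$, it is learned by a suitably scaled, infinitely wide soft-committee machine that fits every example exactly and stays closest to its initial state. For $a>1$ these students recover the teacher in noisy regression. In classification their error stays positive and decays only as $c/a$, with an explicit constant $c$.

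---

Networks with differentiable activation functions are commonly fitted by lowering a quadratic error, and this cost is sometimes kept when the targets are class labels. Consider $P$ independent examples $(\xi_\mu,\theta_\mu)$, where $\xi$ is standard Gaussian in $\mathbb R^N$ and

$$\theta=F(\tau(\xi))+\gamma\nu . \tag{1}$$

Here $\tau$ is the output of a teacher network and $\nu$ is independent standard normal noise. The function $F$ is odd, continuous almost everywhere and of at most linear growth. *Noisy regression* is the case $F(\tau)=\tau$. *Classification* is the case $F=\lambda\,\mathrm{sign}$, with $\lambda>0$ and $\gamma=0$.

Write $\langle\cdot\rangle$ for the average over a new example and $\|f\|^2=\langle f^2\rangle$. A student with output $f$ has the *training*, *prediction* and *classification errors*

$$\epsilon_t=\frac1{2P}\sum_\mu(\theta_\mu-f(\xi_\mu))^2,\qquad \epsilon_p=\tfrac12\|\theta-f\|^2,\qquad \epsilon_c=\mathrm{Prob}(\theta f\le0). \tag{2}$$

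Ahr, Biehl and Urbanczik [1] asked what is lost when classification is trained as regression. They studied a student and a teacher with $K$ hidden units each, and $P=\alpha NK$. Their replica calculation makes the two problems equivalent and gives $\epsilon_c\propto\alpha^{-1/2}$, against the $1/\alpha$ expected from counting errors [2].

Later work found the quadratic cost competitive in experiments [3], and equivalent to margin costs in some overparametrized linear models [4], although it can fail on separable data [5]. For wide networks with trained hidden units and general activation functions, exact learning curves have come from replica methods [6]. Rigorous ones are known for single-index models and quadratic activations [7], and for linearized networks, which learn a staircase of polynomials in the input [8]. Depth separation theorems [9] bound the error of two-layer networks from below, but do not identify the function that is learned.

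Here we identify that function for three kinds of student:

- the best student of given polynomial width (Theorem 1);
- a student of unlimited width trained with weight decay (Theorem 2);
- a student with zero training error (Theorem 3).

The theorems concern global optima and non-integer exponents. For the teacher of [1], with $N$ polynomial in $K$ and weight decay tuned for prediction, Theorems 2 and 4 give

$$\epsilon_c\sim\frac{\sqrt{3(\pi-3)}}{2\pi^2}\,\frac{\ln K}{\ln\alpha}. \tag{3}$$

In (3) we first let $K\to\infty$ at a fixed non-integer value of $\ln\alpha/\ln K$, and then let this ratio grow.

The teacher has orthonormal weight vectors $B_1,\dots,B_K\in\mathbb R^N$ and the output

$$\tau=K^{-1/2}\sum_{i=1}^K g_*(x_i),\qquad x_i=B_i\cdot\xi . \tag{4}$$

Its activation $g_*$ is odd and bounded, with $g_1=\langle x_1g_*(x_1)\rangle>0$. Write $g_*(x)=g_1x+s\hat g(x)$, where $s>0$ and $\hat g(x_1)$ has unit variance. Then

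$$\tau=s(z+\rho u),\qquad u=K^{-1/2}\sum_i x_i,\qquad z=K^{-1/2}\sum_i\hat g(x_i),\qquad \rho=g_1/s. \tag{5}$$

For the activation $g(x)=\mathrm{erf}(x/\sqrt2)$ of [1], one has $\rho^2=3/(\pi-3)$.

The pair $(u,z)$ has bounded moments and tends in law to two independent standard normal variables. Hence $\langle\chi(u,z)\rangle$ tends to the Gaussian average $\mathbb E\chi$ whenever $\chi$ is continuous almost everywhere and polynomially bounded. Let $h_k$ be the orthonormal Hermite polynomials for the standard normal density $\varphi$, and define

$$p_j=\sum_{k=0}^jc_k\,h_k(z),\qquad c_k=\int F(s(z'+\rho u))\,h_k(z')\varphi(z')\,dz',\qquad \epsilon_p^{(j)}=\frac{\gamma^2}2+\frac12\sum_{k>j}\mathbb E\,c_k^2 . \tag{6}$$

The $c_k$ are continuous functions of $u$ of at most linear growth. The function $p_j$ is odd in $(u,z)$, and $\epsilon_p(p_j)\to\epsilon_p^{(j)}$.

We use the following classes of students. The class $\mathcal S_M$ consists of the soft-committee machines $M^{-1/2}\sum_{m\le M}g(w_m\cdot\xi)$ with $|w_m|\le1$. The class $\mathcal G_M$ consists of all sums of $M$ square-integrable functions, each depending on at most two linear forms in $\xi$. It contains every two-layer network of width $M$ with square-integrable units, with no bound on the weights.

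Next, fix a Lipschitz activation $\sigma$ that is not a polynomial on $(-\frac12,\frac12)$. A *$\sigma$-network* is a finite sum

$$f=\sum_m\omega_m\,\sigma(w_m\cdot\xi+w_{m0}),\qquad |w_m|^2+w_{m0}^2\le1, \tag{7}$$

and its *weight* is $\sum_m|\omega_m|$. A *$g$-network* is such a sum with activation $g$ and no biases. Finally, $\mathcal A_R$ consists of the signed mixtures, of total mass at most $R$, of the units in (7) and the functions

$$n\cdot\xi,\qquad \mathbf 1[v\cdot\xi>v_0]\,(n\cdot\xi)^2\qquad(|n|=1;\ v,v_0\text{ arbitrary}). \tag{8}$$

Limits refer to $K\to\infty$ unless stated otherwise. Constants $C$ may depend on all fixed parameters, but not on $K,N,P,M$ or $R$.

We begin with what a student cannot do. The first lemma shows that order $K^k$ units are needed to correlate with $h_k(z)$. It is a version of the classical bound on tensor rank by the rank of a matrix flattening.

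**Lemma 1.** *Fix $l\ge0$, $k\ge1$ and $\eta>0$. There are polynomials $H$ in $\xi$, of degree independent of $K$, such that $\limsup\|H-h_l(u)h_k(z)\|\le\eta$ and*

$$|\langle fH\rangle|\le CK^{-k/2}\sqrt M\,\|f\|\quad(f\in\mathcal G_M),\qquad |\langle fH\rangle|\le CK^{-k/2}R\quad(f\in\mathcal A_R). \tag{9}$$

*Proof.* Truncate the Hermite series of $\hat g$ and normalize it to unit variance. This gives an odd polynomial $\bar g$, orthogonal to $1$ and $x$. Define $\bar z$ from $\bar g$ as in (5). Let $H_{lk}$ be the coefficient of $y_1^ly_2^k$ in

$$\prod_i\Big(1+K^{-1/2}\big(y_1x_i+y_2\bar g(x_i)\big)\Big).$$

By the law of large numbers, the formal logarithm of this product is $y_1u+y_2\bar z-(y_1^2+y_2^2)/2$, up to coefficients that vanish in every $L^p$. Therefore $H=\sqrt{l!k!}\,H_{lk}$ satisfies $\|H-h_l(u)h_k(\bar z)\|\to0$, as usual for symmetric statistics [10]. For a high enough truncation, the joint central limit theorem for $(u,z,\bar z)$ gives the first claim.

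Let $f\in\mathcal G_M$. Project $f$ onto the polynomials of degree at most $\deg H$. This preserves $\langle fH\rangle$ and membership in $\mathcal G_M$, and does not increase $\|f\|$. For a set $S$ of $k$ indices, let $\partial_S=\prod_{i\in S}\partial/\partial x_i$. The Hermite expansion gives $\sum_S\|\partial_Sf\|^2\le\binom{\deg H}{k}\|f\|^2$.

Write $\bar g=x\tilde g-\tilde g'$. The polynomial $\tilde g$ has mean zero, because $\bar g$ is orthogonal to $x$. Gaussian integration by parts yields

$$\langle fH_{lk}\rangle=K^{-k/2}\sum_S\langle\partial_Sf\;T_S\rangle,\qquad T_S=K^{-l/2}\prod_{i\in S}\tilde g(x_i)\sum_{|S'|=l,\ S'\cap S=\emptyset}\ \prod_{i\in S'}x_i .$$

Products with different index sets $S\cup S'$ are orthogonal. Each such set arises from boundedly many $S$, and each $S$ lies in at most $K^l$ such sets. Hence $\|\sum_Sy_ST_S\|^2\le C\sum_Sy_S^2$ for all real $y_S$.

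The $k$-th derivative of a function of two linear forms takes its values in a fixed space of dimension at most $k+1$. So the vector $(\partial_Sf)_S$ stays in a fixed space of dimension at most $(k+1)M$. The projection of $(T_S)_S$ onto that space has mean square at most $CM$, and the Cauchy–Schwarz inequality gives the first bound in (9). The functions generating $\mathcal A_R$ lie in $\mathcal G_1$ and have bounded norm, so the second bound follows by linearity. ∎

Put $e=\theta-p_j$. In the Gaussian limit, $F(\tau)-p_j$ lies in the closed span of the $h_l(u)h_k(z)$ with $k>j$. Apply Lemma 1 to finitely many of these terms and add $\gamma\nu$. For every $\eta>0$ this gives variables $e_K$, with all moments bounded, such that

$$\limsup\|e-e_K\|\le\eta,\qquad\text{and (9) holds with } H=e_K,\ k=j+1. \tag{10}$$

Suppose that $\|f\|$ is bounded, and that either $f\in\mathcal G_M$ with $M=o(K^{j+1})$ or $f\in\mathcal A_R$ with $R^2=o(K^{j+1})$. Since $\eta$ is arbitrary, (10) gives $\langle fe\rangle\to0$. Also $\langle p_je\rangle\to0$. Uniformly in such $f$, therefore,

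$$\epsilon_p(f)=\epsilon_p^{(j)}+\tfrac12\|f-p_j\|^2+o(1). \tag{11}$$

To reach this bound we build polynomials from finite differences of units, following [11].

**Lemma 2.** *Fix $\delta,\eta,A>0$, and let $K$ be large.*

*(a) For each polynomial $Q$ in $r$ variables there is an $L$ with the following property. For all $v_1,\dots,v_r$ in the unit ball, some $\sigma$-network of weight at most $K^\delta$ differs from $Q(v_1\cdot\xi,\dots,v_r\cdot\xi)$ by at most $K^{-A}(1+\sum_i|v_i\cdot\xi|)^L$. Its hidden weight vectors are fixed linear combinations of the $v_i$.*

*(b) Let $p$ be $p_j$, or a polynomial in $(u,z)$ of degree at most $j$ in $z$. There are $\sigma$-networks $q_K$ of weight at most $K^{j/2+\delta}$, with all moments bounded, such that $\limsup\|q_K-p\|\le\eta$.*

*If $Q$ or $p$ is odd, one may use $g$-networks instead.*

*Proof.* (a) A polynomial is a linear combination of powers of linear forms, and an odd polynomial needs only odd powers. It is thus enough to approximate a monomial $x^m$.

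Convolving $\sigma$ with a suitable smooth kernel supported in $(-\frac12,\frac12)$ gives a function $\bar\sigma$ with $\bar\sigma^{(m)}(0)\ne0$. Otherwise $\sigma$ would be a polynomial on that interval. All derivatives of $\bar\sigma$ of positive order are bounded. Riemann sums of bounded weight approximate $\bar\sigma$ uniformly. For odd $m$ one can simply take $\bar\sigma=g$.

For $L>m$, solve the Vandermonde system $\sum_{i=0}^{L-1}\beta_i\,i^l=\mathbf 1[l=m]\,m!/\bar\sigma^{(m)}(0)$, $0\le l<L$. Taylor's formula gives

$$\varepsilon^{-m}\sum_i\beta_i\,\bar\sigma(i\varepsilon x)=x^m+O(\varepsilon^{L-m}|x|^L).$$

Take $\varepsilon=K^{-\delta/(m+1)}$ and then $L$ large.

(b) Truncating the Hermite series of $p_j$ in $u$ reduces the claim to polynomial $p$. Replace $z$ by $\bar z$, as in Lemma 1, at an arbitrarily small cost in norm. A monomial $u^l\bar z^k$ is $K^{-k/2}$ times a sum of $K^k$ terms. Each term is the same polynomial, evaluated at $k+1$ linear forms of unit norm. Apply (a) to each term, with $\delta/2$ in place of $\delta$ and $A>j$. ∎

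**Theorem 1.** *Let $N\ge K$ and $M=K^{a+o(1)}$, where $a>0$ is not an integer, and put $j=\lfloor a\rfloor$. For any class between $\mathcal S_M$ and $\mathcal G_M$, the infimum of $\epsilon_p$ tends to $\epsilon_p^{(j)}$. Students within $o(1)$ of the infimum satisfy $\|f-p_j\|\to0$. If $N\ge K+M$, the same holds for soft-committee machines with the constraint $|w_m|=1$ used in [1].*

*Proof.* By (11), it suffices to approximate $p_j$ within $\mathcal S_M$. We use Maurey's sampling argument [12]. Take the $g$-network $q_K$ of Lemma 2, with $\delta$ so small that its weight is $o(\sqrt M)$. As $g$ is odd, we may assume $\omega_m\ge0$. By adding a unit with $w=0$, we may also assume that the weight is $M'/\sqrt M$ for an integer $M'=o(M)$.

Draw $M'$ units independently, with probabilities proportional to $\omega_m$, and set the other $M-M'$ vectors to zero. The resulting machine has mean $q_K$, and its expected squared distance from $q_K$ is at most $M'/M\to0$.

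For the last claim, note that the drawn vectors $w_m$ lie in the span of the $B_i$. Choose orthonormal $n_m$ orthogonal to that span. Replace $w_m$ by the unit vector $r_mw_m/|w_m|+\sqrt{1-r_m^2}\,n_m$, where $r_m/\sqrt{2-r_m^2}=|w_m|$, and by $n_m$ if $w_m=0$. Given $x_1,\dots,x_K$, the new units are independent with means $g(w_m\cdot\xi)$. The mean square change of the output is again at most $M'/M$. Arrange the unused units in antiparallel pairs, with at most one left over. ∎

We turn to finite training sets. From now on we assume

$$K\le N\le K^{C},\qquad P=NK^{a+o(1)},\qquad a>0, \tag{12}$$

so that $\alpha=K^{a-1+o(1)}$. Write $\langle\cdot\rangle_P$ for the average over the training set. By standard Gaussian estimates, with probability tending to one,

$$\max_{\mu,\mu'}\Big|\frac{\xi_\mu\cdot\xi_{\mu'}}N-\mathbf 1[\mu=\mu']\Big|\le\frac{\ln N}{\sqrt N},\qquad \langle|n\cdot\xi|\rangle_P\ge\tfrac12,\qquad \langle(n\cdot\xi)^2\rangle_P\le2 \tag{13}$$

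for all unit vectors $n$. We work on this event. The next lemma adapts the harmonic construction of Bubeck, Eldan, Lee and Mikulincer [13] to exact fitting.

**Lemma 3.** *Fix $\delta>0$ and assume (12) and (13). For large $K$, any targets $y_\mu\in[-1,1]$ are fitted exactly by a $\sigma$-network of weight at most $K^\delta\sqrt{P/N}$, and also by a $g$-network of that weight.*

*Proof.* Let $n_\mu=\xi_\mu/|\xi_\mu|$. Fix an even $m$ so large that $\sum_{\mu'\ne\mu}|n_\mu\cdot n_{\mu'}|^m\to0$ uniformly in $\mu$. For a standard Gaussian vector $G$, put

$$w=G/\sqrt N,\qquad v=(m!P)^{-1/2}\sum_\mu y_\mu\,h_m(G\cdot n_\mu)\,n_\mu .$$

For unit vectors, $\mathbb E_G[h_l(G\cdot n)h_m(G\cdot n')]=\mathbf 1[l=m]\,(n\cdot n')^m$. It follows that

$$\sqrt{P/N}\;\mathbb E_G\big[(w\cdot\xi_\mu)^m(v\cdot\xi_\mu)\big]=\Big(\frac{|\xi_\mu|}{\sqrt N}\Big)^{m+1}\sum_{\mu'}y_{\mu'}(n_\mu\cdot n_{\mu'})^{m+1}=y_\mu+o(1).$$

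The same identity gives $\mathbb E_G|v|^2\le C$ and $\mathbb E_G(v\cdot\xi_\mu)^2\le C\ln^2N$. Hypercontractivity extends these bounds to all moments.

Divide $w$ and $v$ by $Y=\max(1,|w|,|v|)$ and apply Lemma 2(a), with $A$ large, to the odd polynomial $(w\cdot\xi)^m(v\cdot\xi)$. Multiply by $Y^{m+1}\sqrt{P/N}$ and average over $G$. This gives a mixture of units, of mass at most $CK^\delta\sqrt{P/N}$, that misses each target by at most $\frac12$.

Repeating the construction on the residuals gives an exact fit with at most twice this mass. Carathéodory's theorem makes the mixture finite. Finally, decrease $\delta$ to absorb the constant. ∎

Let $f_\kappa$ be any $\sigma$-network that minimizes $\epsilon_t+\kappa\sum_m|\omega_m|$, with no limit on the width. A minimizer exists by compactness and Carathéodory's theorem. For the ReLU activation this penalty is equivalent to ordinary quadratic weight decay on all parameters.

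**Theorem 2.** *Assume (12).*

*(i) If $\kappa=K^{-b/2+o(1)}$, where $0<b<a$ and $b$ is not an integer, then $\|f_\kappa-p_{\lfloor b\rfloor}\|\to0$ in probability.*

*(ii) If $a$ is not an integer, and $\kappa>0$ is chosen to minimize $\epsilon_p(f_\kappa)$ up to $o(1)$, then $\|f_\kappa-p_{\lfloor a\rfloor}\|\to0$ in probability.*

*Proof.* We use Theorem 1 of Srebro, Sridharan and Tewari [14] for the quadratic loss. Suppose that a class has worst-case Rademacher complexity $\mathcal R$ and loss at most $\ell_{\max}$. Then, with probability at least $1-1/P$, all its members satisfy

$$\epsilon_p\le\epsilon_t+C\big(\sqrt{\epsilon_t\Delta}+\Delta\big),\qquad \Delta=\mathcal R^2\ln^3P+\ell_{\max}P^{-1}\ln P. \tag{14}$$

Apply this to $\sigma$-networks of weight at most $R=K^{b/2+o(1)}$, with examples conditioned on $|\xi|\le2\sqrt N$ and $|\nu|\le\sqrt N$. The excluded event has probability exponentially small in $N$, so it changes $\epsilon_p$ by $o(1)$ and is absent from the training set with high probability. The contraction inequality [15] gives $\mathcal R\le CR\sqrt{N/P}$, and $\ell_{\max}\le CR^2N$. Thus $\Delta\to0$ when $b<a$.

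(i) Put $j=\lfloor b\rfloor$. Comparison with $f=0$ shows that $f_\kappa$ has weight $O(1/\kappa)$. Now compare with the network $q_K$ of Lemma 2 for $p=p_j$, choosing $j/2+\delta<b/2$. Its penalty vanishes, so the law of large numbers gives $\epsilon_t(f_\kappa)\le\epsilon_p^{(j)}+O(\eta)+o(1)$. As $\eta$ is arbitrary, (14) and (11) prove the claim.

(ii) Put $j=\lfloor a\rfloor$. With high probability, $\max_\mu|\theta_\mu|\le K^\delta$. The weight of $f_\kappa$ never exceeds that of an exact fit. By Lemma 3 it is therefore at most $K^{a/2+3\delta}$, simultaneously for all $\kappa>0$. For small $\delta$, (11) then applies to every $f_\kappa$ of bounded prediction error. By (i) with $j<b<a$, some $\kappa$ achieves $\epsilon_p^{(j)}+o(1)$. The tuned student does as well, and (11) finishes the proof. ∎

The same limit can be reached with zero training error. Consider an infinitely wide soft-committee machine with fixed output scale $\Lambda$. Each unit starts at a random vector $w\sim\mathcal N(0,I/N)$ and is moved to $w+d$. A student is a joint law of $(w,d)$, with output and *displacement*

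$$f(\xi)=\Lambda\,\mathbb E\,g\big((w+d)\cdot\xi\big),\qquad D=\mathbb E|d|^2 . \tag{15}$$

In the next theorem and its proof, $\mathbb E$ is the average over units. The output scale is known to control the passage from kernel behaviour to feature learning [16].

**Theorem 3.** *Assume (12) and $N\ge K^{3a}$. Let $\Lambda=K^{a-b/2+o(1)}$, where $0<b<a$ and $b$ is not an integer, and put $j=\lfloor b\rfloor$. With probability tending to one, there are students (15) with $\epsilon_t=0$. If $f$ is one of them, with displacement at most $1+o(1)$ times the infimum over all of them, then*

$$\big\langle\min\{(f-p_j)^2,1\}\big\rangle\to0\quad\text{in probability.}$$

*Proof.* Put $D_0=P/(N\Lambda^2)$. Then $D_0=K^{b-a+o(1)}$ and $\Lambda D_0=K^{b/2+o(1)}$. Define

$$m(\xi)=\mathbb E\,g'(w\cdot\xi)=\sqrt{2/\pi}\,\big(1+|\xi|^2/N\big)^{-1/2},\qquad \psi_w(\xi)=g'(w\cdot\xi)-m(\xi).$$

With $\zeta=\xi\cdot\xi'/N$ and $X=(1+|\xi|^2/N)(1+|\xi'|^2/N)$, a Gaussian integral gives

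$$\Gamma(\xi,\xi'):=\zeta\,\mathbb E[\psi_w(\xi)\psi_w(\xi')]=\frac{2\zeta}\pi\Big(\frac1{\sqrt{X-\zeta^2}}-\frac1{\sqrt X}\Big). \tag{16}$$

Since $X-\zeta^2\ge1$, we have $|\Gamma|\le|\zeta|^3$. Thus $\Gamma$ has norm $O(N^{-3/2})$ as an integral operator for the input distribution. Let $\Gamma_0=\frac2\pi(3^{-1/2}-\frac12)$. By (13) and $N\ge K^{3a}$, the matrix $\Gamma(\xi_\mu,\xi_{\mu'})$ differs from $\Gamma_0I$ by a matrix whose absolute row sums are at most $K^{-a/2+o(1)}$.

*Step 1: an exact fit of small displacement.* We show that there is an exact fit with

$$\Gamma_0D/D_0\le2\epsilon_p^{(j)}+o(1). \tag{17}$$

Fix $\eta>0$, and $\delta>0$ with $j/2+3\delta<b/2$. Take the $g$-network $q_K$ of Lemma 2 for $p_j$. The residual $r=\theta-q_K$ has bounded moments. Put

$$d_0(w)=\frac1{\Gamma_0\Lambda N}\sum_\mu r_\mu\,\psi_w(\xi_\mu)\,\xi_\mu .$$

This is an even function of $w$. The matrix estimate above gives, with high probability,

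$$\Gamma_0\,\mathbb E|d_0|^2/D_0=\|r\|^2+o(1),\qquad \Lambda\,\mathbb E[g'(w\cdot\xi_\mu)\,d_0\cdot\xi_\mu]=r_\mu+O(K^{-a/2+\delta}).$$

We claim that every $L^p$ norm of $d_0\cdot\xi_\mu$, taken over $w$ and the data, is $O(\sqrt{D_0})$. Condition on $w$ and $\xi_\mu$. The terms $r_{\mu'}\psi_w(\xi_{\mu'})\,\xi_{\mu'}\cdot\xi_\mu/N$ with $\mu'\ne\mu$ are then independent. Their mean is $V(w)\cdot\xi_\mu/N$, where $V(w)=\langle r\,\psi_w(\xi)\,\xi\rangle$.

By the Marcinkiewicz–Zygmund inequality, their centred sum has $L^p$ norm $O(\sqrt{P/N})$. The operator bound on $\Gamma$ gives $\mathbb E|V|^2=O(N^{-1/2})$. Since $V$ has a bounded Lipschitz constant, Gaussian concentration shows that every $L^p$ norm of $|V|$ is $O(N^{-1/4})$. The means therefore contribute $O(PN^{-5/4})=O(\sqrt{P/N})$, and the term $\mu'=\mu$ contributes $O(1)$. This proves the claim.

To cancel higher Taylor terms we use a random step length. For any $L$ there is a bounded variable $Y$ with

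$$\mathbb EY=1,\qquad \mathbb EY^2\le1+\eta,\qquad \mathbb EY^k=0\quad(k=3,5,\dots,2L+1).$$

To construct it, take $T$ large and solve the Vandermonde system $\sum_{i=1}^L\beta_i(iT)^k=-1$ for these $k$. Then $\beta_i=O(T^{-3})$. Put mass $1$ at $1$ and mass $|\beta_i|$ at $iT\,\mathrm{sign}\,\beta_i$. Normalize this measure and rescale it to mean one. Its second moment is $1+O(1/T)$.

Let $\varepsilon=2K^{j/2+3\delta}/\Lambda$, which is $o(D_0)$. Move a fraction $1-\varepsilon$ of the units, chosen independently of $w$, by $Yd_0(w)/(1-\varepsilon)$, where $Y$ is also independent of $w$. Expand their output at $\xi_\mu$ to order $2L+1$. Even orders vanish under $w\to-w$, and odd orders above the first vanish by the choice of $Y$. The remainder has expected absolute value $O(\Lambda D_0^{L+1})$. For large $L$, Markov's inequality shows that these units output $r_\mu+O(K^{-a/2+\delta})$ at all examples.

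By Lemma 3, a $g$-network of weight at most $K^{3\delta}$ corrects the remaining errors exactly. Use the other fraction $\varepsilon$ of the units to realize the sum of this network and $q_K$, sending spare units to zero. This adds $O(\varepsilon)$ to $D$. As $\eta$ is arbitrary, (17) follows.

*Step 2: splitting an exact fit.* Let $f$ be any exact fit satisfying (17). Taylor's formula and $\mathbb E\,g(w\cdot\xi)=0$ give $f=f_1+m(\xi)\,\bar d\cdot\xi+f_2$, where $\bar d=\Lambda\,\mathbb Ed$ and

$$f_1=\Lambda\,\mathbb E[\psi_w(\xi)\,d\cdot\xi],\qquad f_2=\Lambda\,\mathbb E\int_0^1(1-y)\,g''\big((w+yd)\cdot\xi\big)(d\cdot\xi)^2\,dy .$$

The Cauchy–Schwarz inequality and the two bounds on $\Gamma$ yield

$$\langle f_1^2\rangle_P\le(\Gamma_0+o(1))D/D_0,\qquad \|f_1\|^2\le CPN^{-3/2}D/D_0\to0 .$$

Since $g''(x)=\int g'''(v_0)\mathbf 1[x>v_0]\,dv_0$ and $g'''$ is integrable, $f_2\in\mathcal A_{C\Lambda D}$.

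We have $|\bar d|^2\le\Lambda^2D=O(P/N)$. Replacing $m(\xi)$ by $\pi^{-1/2}$ therefore changes the middle term by $o(1)$ in mean square, both on the training set and on new examples. Put $f_0=\pi^{-1/2}\bar d\cdot\xi+f_2$. As $f$ fits exactly, we obtain

$$\|f-f_0\|\to0,\qquad \epsilon_t(f_0)\le\epsilon_p^{(j)}+o(1). \tag{18}$$

By (13) and (18), $|\bar d|\le2\langle|\bar d\cdot\xi|\rangle_P\le C(1+\Lambda D)$. Hence $f_0\in\mathcal A_R$ with $R=K^{b/2+o(1)}$.

*Step 3: generalization of $f_0$.* The expected Rademacher complexity of $\mathcal A_1$ is $O(\sqrt{N\ln P/P})$. For the units (7) and the linear forms, this follows from contraction.

For the quadratic functions in (8), halfspaces cut out at most $(P+1)^{N+1}$ subsets of the sample. At the cost of a factor two, $n$ may be restricted to a net of size $9^N$. For any subset, the moment generating function of the randomly signed sum is at most $\prod_\mu\cosh(y(n\cdot\xi_\mu)^2)$. For $0<y\le\frac14$, the mean of this product is at most $e^{CPy^2}$. The expected maximum of the sums is thus at most $C(N\ln P/y+Py)$. Choosing $y=\sqrt{N\ln P/P}$ proves the bound.

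Take $T=K^{(a-b)/4}$. Let $\ell(y)=y^2$ for $|y|\le T$ and $\ell(y)=2T|y|-T^2$ otherwise. This function is convex, $2T$-Lipschitz and at most $y^2$. Since $TR\sqrt{N\ln P/P}\to0$, symmetrization and contraction give

$$\langle\ell(\theta-f_0)\rangle\le2\epsilon_t(f_0)+o(1).$$

With $e_K$ from (10), convexity gives

$$\ell(e_K+y)\ge e_K^2+2e_Ky+\min\{y^2,1\}\qquad\text{whenever }|e_K|\le T-1 .$$

The exceptional event is less probable than any power of $1/K$, so it contributes $o(1)$. Insert $y=\theta-e_K-f_0$ and average. By (10), $\langle e_Kf_0\rangle\to0$, and $\theta-e_K$ is within $\eta+o(1)$ of $p_j$. Therefore

$$2\epsilon_t(f_0)\ge2\epsilon_p^{(j)}+\big\langle\min\{(f_0-p_j)^2,1\}\big\rangle-O(\eta)-o(1).$$

Comparison with (18) proves the theorem. ∎

For noisy regression, $p_j=\tau$ whenever $j\ge1$. Under the assumptions of Theorem 3 with $b>1$, the student thus reproduces every noisy target and still recovers the teacher. Harmless overfitting is known for linear and kernel regression [8,17], and for networks classifying well separated clusters [18]. The role of $f_1$, which stores the residuals and vanishes on new inputs, is borrowed from the kernel theory. Here it coexists with feature learning: without the nonlinear term $f_2$, the student would be asymptotically linear on new inputs.

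For classification no step of the staircase is exact. Since $p_j$ is proportional to $\lambda$, we set $\lambda=1$. Put $t=-\rho u$, so that $\theta=\mathrm{sign}(z-t)$, and regard $c_k$ and $p_j$ as functions of $t$. From $(h_{k-1}\varphi)'=-\sqrt k\,h_k\varphi$ we obtain

$$c_0(t)=-2\int_0^t\varphi,\qquad c_k(t)=\frac{2\varphi(t)h_{k-1}(t)}{\sqrt k}\quad(k\ge1).$$

As $c_0(t)\ne0$ for $t\ne0$, the zero set of $p_j$ has Gaussian measure zero. In Theorems 1–3 the classification error therefore converges to the Gaussian probability

$$\epsilon_c^{(j)}=\mathrm{Prob}\big((z-t)\,p_j(t,z)<0\big),$$

which does not depend on $\lambda$. Differentiating (6) gives

$$\partial_zp_j=2\varphi(t)\sum_{k<j}h_k(t)h_k(z),\qquad \partial_tp_j=-2\varphi(t)\sum_{k\le j}h_k(t)h_k(z). \tag{19}$$

On the true decision boundary $z=t$, all terms but one cancel in the sum of these derivatives. Since $p_j(0,0)=0$,

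$$p_j(t,t)=-2I_j(t),\qquad I_j(t)=\int_0^th_j^2\,\varphi . \tag{20}$$

So the student misplaces the boundary at every $t\ne0$.

**Theorem 4.** *For every $j\ge0$ we have $\epsilon_c^{(j)}>0$, and*

$$\lim_{j\to\infty}j\,\epsilon_c^{(j)}=\frac{\rho}{2\pi(1+\rho^2)} . \tag{21}$$

*Proof.* Positivity follows from (20) and continuity. In the rest of the proof, limits refer to $j\to\infty$.

A mistake requires $|\theta-p_j|\ge1$. Given $t$, its probability is thus at most the conditional variance of $\theta$, which is at most $4e^{-t^2/2}$. At a cost $O(j^{-2})$ we may assume $|t|\le2\sqrt{\ln j}$ and $|z|\le Z:=3\sqrt{\ln j}$.

The Hermite function $y_k=h_k\sqrt\varphi$ satisfies $|y_k|\le1$ and $y_k''+(k+\frac12-z^2/4)y_k=0$ [19]. Variation of constants, with Stirling's formula for the initial values at zero, gives

$$y_k(z)=(\pi^2k)^{-1/4}\Big[\cos\big(z\sqrt k-k\pi/2\big)+O(Z^3/\sqrt k)\Big]\qquad(|z|\le Z,\ k\ge Z^6). \tag{22}$$

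In particular $I_j(t)=(t+o(1))/(2\pi\sqrt j)$, uniformly in $t$.

First let $z=t+x/\sqrt j$ with $|x|\le X$, for fixed $X$. By (22),

$$\sum_{k<j}y_k(t)y_k(z)=\sum_{1\le k<j}\frac{\cos\big(\sqrt k(z-t)\big)+(-1)^k\cos\big(\sqrt k(z+t)\big)}{2\pi\sqrt k}+O(Z^6).$$

Pairing consecutive terms bounds the alternating part by $O(Z\ln j)$. The other part is a Riemann sum, equal to $(\sqrt j/\pi)(\sin x/x+o(1))$. Since $\varphi(t)/\varphi(z)\to1$, integration of (19) gives

$$p_j(t,z)=-2I_j(t)+\frac2\pi(1+o(1))\int_0^x\frac{\sin x'}{x'}\,dx' .$$

Here we used that the last integral, divided by $x$, has a positive lower bound on $|x|\le X$. The mistakes in this window therefore occupy a set of $z$ of length $(1+o(1))(|t|+o(1))/(2j)$. After averaging over $t$, they contribute $(\mathbb E[|t|\varphi(t)]+o(1))/(2j)$.

It remains to bound the mistakes outside the window. For $k\ge1$, the $k$-th Hermite coefficient of $|z-t|$ is $c_{k-1}/\sqrt k$. The recurrence $zh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$ then gives

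$$(z-t)(\theta-p_j)=\sum_{k>j}\frac{c_{k-1}}{\sqrt k}h_k(z)-\sqrt{j+1}\,\big(c_jh_{j+1}(z)-c_{j+1}h_j(z)\big).$$

For $k\ge j$, (22) gives $|c_k|\le Ck^{-3/4}\sqrt{\varphi(t)}$ and $|h_k(z)|\le Ck^{-1/4}/\sqrt{\varphi(z)}$. Hence

$$|\theta-p_j|\le\frac{C}{\sqrt j\,|z-t|}\sqrt{\frac{\varphi(t)}{\varphi(z)}} . \tag{23}$$

The square root is at most $e^{Z|z-t|/2}$. For $X/\sqrt j\le|z-t|\le1/Z$, the right side of (23) is thus below one if $X$ is large. For $1/Z\le|z-t|\le L$, with $L$ fixed, it tends to zero. Neither range contains mistakes.

By (23) and Chebyshev's inequality, mistakes with $|z-t|>L$ have probability at most $C/(jL)$. Letting $L\to\infty$ gives $j\epsilon_c^{(j)}\to\frac12\mathbb E[|t|\varphi(t)]$. For $t\sim\mathcal N(0,\rho^2)$ this is (21). ∎

With $\rho^2=3/(\pi-3)$, the constant in (21) is that of (3), about $0.0330$. One might hope to repair the boundary by placing the weight decay exactly on a step of the staircase, where the top coefficient is only partly learned. The identity (20) rules this out.

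**Theorem 5.** *Consider classification under (12), with $\kappa=K^{-j/2+o(1)}$ for an integer $1\le j<a$. There is a $c>0$ such that $\epsilon_c(f_\kappa)\ge c$ with probability tending to one.*

*Proof.* By rescaling, take $\lambda=1$. Write $f=f_\kappa$. Its weight is $O(1/\kappa)$, and $\|f\|$ is bounded by (14).

Let $q$ be a polynomial in $(u,z)$ of degree at most $j-1$ in $z$, and let $q_K$ be its network from Lemma 2, with $\delta<\frac12$. The penalty of $q_K$ tends to zero. Comparing $f$ with $(1-\varepsilon)f+\varepsilon q_K$ as $\varepsilon\downarrow0$ gives $\langle(\theta-f)(f-q_K)\rangle_P\ge-o(1)$. Now

$$4(\theta-f)(f-q_K)=(\theta-q_K)^2-\big(\theta-(2f-q_K)\big)^2 .$$

Apply the law of large numbers to the first square and (14) to the second. As $\eta$ in Lemma 2 is arbitrary, we get $\langle(\theta-f)(f-q)\rangle\ge-o(1)$. By a diagonal argument, this holds for every $q$ with rational coefficients on events of probability tending to one.

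If the theorem were false, we could choose training sets in these events, along a subsequence, with $\epsilon_c\to0$. Pass to a further subsequence on which $(u,z,f)$ converges in law. Let $p$ be the conditional mean of the limiting output given $(u,z)$.

By Lemma 1, $p$ has degree at most $j$ in $z$. Fatou's lemma and Jensen's inequality give $\mathbb E[(\theta-p)(p-q)]\ge0$ for every $q$ as above. Scaling $q$ shows that $\theta-p$ is orthogonal to all such $q$. Hence $p=p_{j-1}+\tilde c(t)h_j(z)$ for some function $\tilde c$. Taking $q=0$ gives

$$\mathbb E[(c_j-\tilde c)\,\tilde c]\ge0 .$$

On the other hand, the negative part of $\theta f$ has mean at most $\|f\|\sqrt{\epsilon_c}\to0$. So $\theta p\ge0$ almost everywhere, which forces $p(t,t)=0$ for almost every $t$. By (20), $\tilde c\,h_j(t)=2I_{j-1}(t)$ and $(c_j-\tilde c)h_j(t)=-2I_j(t)$. Thus

$$(c_j-\tilde c)\,\tilde c\,h_j(t)^2=-4I_{j-1}(t)I_j(t)<0$$

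for almost every $t$, a contradiction. ∎

In the regimes treated here, classification does behave like a noisy regression problem, but the function being learned is $p_j$ rather than $\tau$. The student uses its resources to flatten its output towards $\pm\lambda$, and this moves the decision boundary. For the students of Theorems 1 and 2(ii), a small classification error $\epsilon$ corresponds to an exponent $a\approx c/\epsilon$, with $c$ given by (21). Noisy regression needs only an exponent above one.

Three questions are left open. We have not identified the limit at integer exponents, which include the case $M=K$ of [1]. For the exact fit of smallest weight, $\kappa\to0$, our argument bounds the prediction error from below but does not determine the classification error. We have also not shown that a gradient method reaches any of these optima.

**References**

[1] M. Ahr, M. Biehl and R. Urbanczik, *Noisy regression and classification with continuous multilayer networks*, arXiv:cond-mat/9907340.

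[2] H. Schwarze, *Learning a rule in a multilayer neural network*, J. Phys. A 26 (1993) 5781.

[3] L. Hui and M. Belkin, arXiv:2006.07322.

[4] V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu and A. Sahai, arXiv:2005.08054.

[5] S. Liang, R. Sun, Y. Li and R. Srikant, arXiv:1803.00909.

[6] R. Pérez Ortiz et al., arXiv:2507.00629; J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore and R. Skerk, arXiv:2510.24616.

[7] A. Montanari and B. Saeed, arXiv:2602.14969; V. Erba, E. Troiani, L. Zdeborová and F. Krzakala, *The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks* (2025).

[8] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, *Linearized two-layers neural networks in high dimension*, Ann. Statist. 49 (2021) 1029.

[9] A. Daniely, *Depth separation for neural networks*, COLT 2017; E. Nichani, A. Damian and J. D. Lee, arXiv:2305.06986; C. Bortolotto, F. Ganacim and R. I. Oliveira, arXiv:2610.28800.

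[10] H. Rubin and R. A. Vitale, Ann. Statist. 8 (1980) 165.

[11] M. Leshno, V. Lin, A. Pinkus and S. Schocken, Neural Networks 6 (1993) 861.

[12] A. R. Barron, IEEE Trans. Inform. Theory 39 (1993) 930.

[13] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer, arXiv:2006.02855.

[14] N. Srebro, K. Sridharan and A. Tewari, *Optimistic rates for learning with a smooth loss*, arXiv:1009.3896.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer (1991), Theorem 4.12.

[16] L. Chizat, E. Oyallon and F. Bach, *On lazy training in differentiable programming*, NeurIPS 2019; B. Woodworth et al., *Kernel and rich regimes in overparametrized models*, COLT 2020.

[17] P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler, Proc. Natl. Acad. Sci. USA 117 (2020) 30063; A. Montanari and Y. Zhong, Ann. Statist. 50 (2022) 2816.

[18] S. Frei, N. S. Chatterji and P. L. Bartlett, *Benign overfitting without linearity*, COLT 2022.

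[19] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS (1975); J. Indritz, Proc. Amer. Math. Soc. 12 (1961) 981.
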